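\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\cK}{\mathcal K}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\done}{\hfill$\square$}
\begin{document}
\title{Asymptotically Optimal Sequential Classification of\\ Heavy-Tailed Renewal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error rates for classifying heavy-tailed renewal processes have so far been studied for recordings of fixed length. We ask what can be achieved when the classifier also decides when to stop recording. We give an explicit stopping rule that is asymptotically Bayes for every pair of inter-event time densities. For regularly varying tails with indices $\rho_1<\rho_2$ and $\rho_1<1$, we find the exact asymptotics of the least error at mean recording time $t$. Its decay exponent is $\rho_2/(1-\rho_1)$. When the Kullback--Leibler divergences are finite, Wald's sequential probability ratio test has a strictly smaller exponent. If also $\rho_2<1$, it is worse than a recording of fixed length, and any classifier that is asymptotically efficient under one class has efficiency zero under the other.
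\end{abstract}

\section{Introduction}
Event data with long silences are common, e.g.\ in human communication \cite{Bar}. The simplest model is a renewal process with heavy-tailed inter-event times (IETs).

Error analysis for point process classification was started by Rong and Solo \cite{RS21} and continued in \cite{Paw,RS24a}. For regularly varying IETs, Rong and Solo \cite{RS24} showed that the Bhattacharyya bound (BB) decays only as a power of the recording length. One purpose of their result is to tell how long to record. But some heavy-tailed recordings are decisive early, while others stay almost empty. So it is natural to let the data determine the length.

The standard tool for this is the sequential probability ratio test (SPRT) \cite{Wald}. For independent and identically distributed (iid) samples it minimizes the mean sample size under both classes at once \cite{WW}. It is also optimal for Poisson processes \cite{PS}; see \cite{DS} for the compound Poisson problem. For general processes, Irle \cite{Irle} proved an optimality property in which cost is a function of the terminal likelihood ratio. Lai \cite{Lai} and Tartakovsky \cite{Tar} proved first-order optimality in elapsed time, provided the log-likelihood ratio obeys a strengthened law of large numbers. That theory does not cover tail indices below $1$, where even the normalized event count has a random limit. Vershinin et al.\ \cite{VCG} study samples with random costs, including Pareto costs, and allow a slow sample to be cancelled. There the cost says nothing about the class, a cancelled sample can be retried, and the error decays exponentially. In a renewal process the waiting time is itself the observation, and a silence cannot be skipped.

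In this paper, we solve the sequential problem to first order. We show that a rule which looks only one event ahead is asymptotically Bayes, with no assumption on tails, moments or supports. We then evaluate its error in the setting of \cite{RS24}, and show that with infinite means the classical conclusions about the SPRT fail even asymptotically. We use the small-cost Bayes formulation familiar from \cite{Che}. The event-by-event recursion in our proof is standard in optimal stopping of jump processes \cite{Gug,DS}. What is new is that its stages decouple as the cost vanishes.

Section \ref{pre} sets up the problem. Section \ref{dead} introduces the stopping rule and states its optimality. Section \ref{hvy} has the heavy-tailed asymptotics, Section \ref{par} treats Pareto IETs, and Section \ref{con} concludes. Proofs are in the Appendix.

\section{Sequential Classification of Renewal Processes}\label{pre}
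We first fix notation and the performance criteria.

\subsection{Renewal Processes}
The class label $C\in\{1,2\}$ has priors $\pi_1,\pi_2>0$. Under class $k$, with probability $\PP_k$ and expectation $E_k$, the IETs $X_1,X_2,\dots$ are iid with known density $p_k$ and survivor function $S_k$. The event times are $T_n=X_1+\dots+X_n$, with $T_0=0$. The two IET distributions are assumed to differ. Put
\[
m_k(a)=\int_0^aS_k(x)dx,\qquad \Lam_n=\prod_{i=1}^n\frac{p_2(X_i)}{p_1(X_i)},\qquad c_s=\int_0^\infty p_1^sp_2^{1-s}dx .
\]
Then $m_k(a)=E_k\min\{X_1,a\}$, and $c_s<1$ for $0<s<1$. As in \cite{RS24} we write $c_{12}=c_{1/2}$. The likelihood ratio of the record on $(0,t]$ is
\[
\Lam(t)=\Lam_n\,S_2(t-T_n)/S_1(t-T_n),\qquad T_n\le t<T_{n+1}.
\]

\subsection{Sequential Classifiers and the Misclassification Error}
A sequential classifier consists of a stopping time $\tau$ of the event history, almost surely finite under both classes, and a label $\hat C$ based on the record up to $\tau$. An initial randomization is allowed. Its error is $e=\PP[\hat C\ne C]$ and its mean recording time is $E\tau=\pi_1E_1\tau+\pi_2E_2\tau$. Our main object is
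\[
P_s(t)=\inf\{e:E\tau\le t\},
\]
the sequential counterpart of the least error $P_e(T)$ for a recording of fixed length $T$. We also consider class-wise constraints,
\[
Q_k(t)=\inf\{e:E_k\tau\le t\},\qquad Q(t_1,t_2)=\inf\{e:E_1\tau\le t_1,\ E_2\tau\le t_2\}.
\]
For costs $\lam_1,\lam_2\ge0$ per unit time, and with $0\cdot\infty=0$, the Bayes risk is
\[
R(\lam_1,\lam_2)=\inf\{e+\lam_1\pi_1E_1\tau+\lam_2\pi_2E_2\tau\}.
\]
Randomization does not change $R$, and it makes $P_s$ convex. So for $t>0$,
\begin{equation}\label{dual}
P_s(t)=\sup_{\lam>0}\,[R(\lam,\lam)-\lam t].
\end{equation}
Likewise, $Q_1(t)=\sup_\lam[R(\lam,0)-\lam\pi_1t]$ and $Q_2(t)=\sup_\lam[R(0,\lam)-\lam\pi_2t]$.

The SPRT with thresholds $0<A_-<1<A_+<\infty$ stops when $\Lam(t)$ leaves $(A_-,A_+)$. It reports class 1 at a lower exit and class 2 at an upper exit. Let $P_w(t)$ be the infimum of $e$ over all SPRTs with $E\tau\le t$, where $\inf\emptyset=1$.

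\section{The Deadline Bound}\label{dead}
Every non-randomized classifier is described by measurable \emph{deadlines} $a_n=a_n(X_1,\dots,X_n)\in[0,\infty]$, $n\ge0$ \cite[Appendix A2]{Bre}. Having reached $T_n$, it stops at $T_n+a_n$ if $X_{n+1}>a_n$, and its label is then a function of $X_1,\dots,X_n$. Otherwise it reaches $T_{n+1}$.

For class weights $w=(w_1,w_2)\in[0,\infty)^2$, define the risk of a classifier as $\sum_kw_k(\PP_k[\hat C\ne k]+\lam_kE_k\tau)$. Introduce the updated weights $w_k^{(n)}=w_k\prod_{i\le n}p_k(x_i)$, and
\begin{align*}
\ell(w,a)&=\lam_1w_1m_1(a)+\lam_2w_2m_2(a)+\min\{w_1S_1(a),w_2S_2(a)\},\\
\phi(w)&=\min_{0\le a\le\infty}\ell(w,a).
\end{align*}
Add up the time spent and the error incurred after each event. With the best labels, the risk is
\begin{equation}\label{risk}
\sum_{n\ge0}\int_{\{x_i\le a_{i-1},\ 1\le i\le n\}}\ell(w^{(n)},a_n)\,dx_1\cdots dx_n .
\end{equation}
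The \emph{deadline rule} starts from $w=\pi=(\pi_1,\pi_2)$ and takes $a_n$ to be the smallest minimizer of $\ell(w^{(n)},\cdot)$. In words, it waits as long as would be optimal if the next event were going to reveal the class. Dropping the restrictions on $x_i$ in (\ref{risk}) bounds its risk by the \emph{deadline bound}
\[
\Phi(\lam_1,\lam_2)=\sum_{n\ge0}E_1\,\phi(\pi_1,\pi_2\Lam_n).
\]

\begin{theorem}\label{univ}
For any two distinct IET densities, $R\le\Phi$ and
\[
R(\lam_1,\lam_2)=(1-o(1))\,\Phi(\lam_1,\lam_2)\qquad\text{as }\max\{\lam_1,\lam_2\}\to0 .
\]
In particular, the deadline rule with positive costs is asymptotically Bayes.
\end{theorem}

Thus one scalar minimization per event replaces an optimal stopping problem in two variables, namely the posterior and the time since the last event.

\section{Asymptotic Sequential Error}\label{hvy}
We now evaluate the deadline bound for heavy tails. We list the assumptions and the known results that we need, and then give the main theorem and two consequences of the method.

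{\bf Definition 1.} A positive function $F$ is \emph{regularly varying} with index $\sigma$ if $F(sx)/F(x)\to s^\sigma$ as $x\to\infty$, for each $s>0$. It is \emph{slowly varying} if $\sigma=0$. Regular variation at $0$ is defined in the same way. We write $F\sim G$ if $F/G\to1$, and $F\lesssim G$ if $F/G$ is bounded above.

{\bf Assumption A1.} $S_k$ is regularly varying with index $-\rho_k$, and the classes are numbered so that $0<\rho_1\le\rho_2$.

{\bf Assumption A2.} The divergences $D_1=-E_1\ln\Lam_1$ and $D_2=E_2\ln\Lam_1$ are finite.

{\it Lemma 1.} \cite[Section 1.5]{BGT} Let $F$ be regularly varying with index $\sigma$.
\begin{enumerate}
\item[(a)] (Potter) For $\beta>0$, we have $F(sx)/F(x)\le2\max\{s^{\sigma-\beta},s^{\sigma+\beta}\}$ once $x$ and $sx$ are large enough.
\item[(b)] If $F$ is continuous and strictly monotone and $\sigma\ne0$, its inverse is regularly varying with index $1/\sigma$ (at $0$ if $\sigma<0$).
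\item[(c)] (Karamata) Under A1, $m_k$ is regularly varying with index $(1-\rho_k)_+$. If $\rho_k<1$, then $m_k(x)\sim xS_k(x)/(1-\rho_k)$.
\end{enumerate}

\begin{theorem}\label{RS}{\rm\cite{RS24}}
Under A1, the BB $\sqrt{\pi_1\pi_2}B(T)\ge P_e(T)$ satisfies $B(T)\sim\sqrt{S_1(T)S_2(T)}/(1-c_{12})$ as $T\to\infty$.
\end{theorem}

The Chernoff variant of the BB, also mentioned in \cite{RS24}, gives the fixed-length benchmark
\begin{equation}\label{fixed}
P_e(T)=T^{-\rho_2+o(1)}.
\end{equation}
We use (\ref{fixed}) only for comparison and recall the argument at the end of the Appendix. When $\rho_k<1$, set
\[
\gamma_k=\frac{\rho_2}{1-\rho_k},\qquad\theta_k=\frac{\gamma_k}{1+\gamma_k},\qquad\text{and write}\quad\theta=\theta_1=\frac{\rho_2}{1-\rho_1+\rho_2}.
\]

\begin{theorem}\label{main}
Assume A1 and let $t\to\infty$.
\begin{enumerate}
\item[(a)] Let $\rho_1<1$ and $S_2(x)/S_1(x)\to0$; the latter is automatic if $\rho_1<\rho_2$. Then
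\[
P_s(t)\sim\frac{\pi_2}{(1-c_\theta)^{1+\gamma_1}}\;S_2\big(m_1^{-1}(t/\pi_1)\big).
\]
\item[(b)] Let $\rho_1<1$ and $S_2(x)/S_1(x)\to\kappa\in(0,\infty)$. Then $P_s(t)\sim J^{1+\gamma_1}S_2(m_1^{-1}(t))$, where
\begin{equation}\label{J}
J=\sum_{n\ge0}E_1\big[(\pi_1+\kappa\pi_2\Lam_n)^\theta\min\{\pi_1/\kappa,\pi_2\Lam_n\}^{1-\theta}\big]<\infty .
\end{equation}
\item[(c)] Let A2 hold, and let $xS_k(x)\to d_k<\infty$ with $d_1>0$, so that $\rho_1=1$. Then
\[
\ln P_s(t)\sim-\sqrt{\zeta t},\qquad\zeta=\frac{2\rho_2}{\pi_1d_1/D_1+\pi_2d_2/D_2}.
\]
\end{enumerate}
In (a) and (b), $P_s$ is regularly varying with index $-\gamma_1$, and the deadline rule with $\lam_1=\lam_2\to0$ has $e\sim P_s(E\tau)$.
\end{theorem}

So the freedom to stop multiplies the error exponent by $1/(1-\rho_1)$. The lighter tail determines the error, and the heavier tail determines the time. The factor $1/(1-c_{12})$ of Theorem \ref{RS} reappears, now in the exact error, and with $c_{12}$ replaced by a Chernoff coefficient whose order is set by the tails. For $\rho_1>1$ and under A2, Wald's test applied to the IETs already gives exponential decay. Part (c) describes the boundary between the two regimes.

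\begin{theorem}\label{sprt}
Assume A2 and the conditions of Theorem \ref{main}(a) or (b).
\begin{enumerate}
\item[(a)] $P_w(t)=t^{-\gamma_w+o(1)}$, where $\displaystyle\gamma_w=\frac{\rho_2-\rho_1}{1-\rho_1+(1-\rho_2)_+}$.
\item[(b)] Take any sequence of SPRTs, each truncated at a deterministic time, with errors $e\to0$. Then $E\tau/P_s^{-1}(e)\to\infty$.
\end{enumerate}
\end{theorem}

We always have $\gamma_w<\gamma_1$. If $\rho_2<1$ then even $\gamma_w<\rho_2$, so by (\ref{fixed}) the best SPRT loses a power of $t$ against a fixed-length recording. By (b), truncation does not restore efficiency.

\begin{theorem}\label{race}
Assume A1, A2 and $\rho_1<\rho_2<1$. As $t\to\infty$,
\[
Q_1(t)\sim P_s(\pi_1t),\qquad Q_2(t)\sim\pi_2n_tS_2\big(m_2^{-1}(t/n_t)\big),\qquad n_t=\frac{(\rho_2-\rho_1)\ln t}{(1-\rho_2)D_2}.
\]
Moreover, $Q(t_1,t_2)\sim Q_1(t_1)+Q_2(t_2)$ as $\min\{t_1,t_2\}\to\infty$.
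\end{theorem}

To interpret this, take classifiers with $e\to0$ whose efficiencies $\mathcal E_k=\lim Q_k^{-1}(e)/E_k\tau$ exist. Since $Q_k$ is regularly varying with index $-\gamma_k$, Theorem \ref{race} gives the sharp constraint
\[
\mathcal E_1^{\gamma_1}+\mathcal E_2^{\gamma_2}\le1 .
\]
In the classical theory a single SPRT has $\mathcal E_1=\mathcal E_2=1$. Here $\mathcal E_1=1$ forces $\mathcal E_2=0$, and $\mathcal E_2=1$ forces $\mathcal E_1=0$.

\section{Analytical Studies}\label{par}
Pareto IETs make the formulas explicit and show where the SPRT goes wrong.

\subsection{Pareto Example}
Let $S_k(x)=(\alpha/x)^{\rho_k}$ for $x\ge\alpha$, with $\rho_1<\rho_2$. Then A1 and A2 hold. For $\rho_1<1$, the identity $\theta\rho_1+(1-\theta)\rho_2=\theta$ and Theorem \ref{main}(a) give
\[
c_\theta=\frac{\rho_1^\theta\rho_2^{1-\theta}}{\theta},\qquad
P_s(t)\sim\frac{\pi_2}{(1-c_\theta)^{1+\gamma_1}}\left(\frac{\pi_1\alpha}{(1-\rho_1)t}\right)^{\gamma_1}.
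\]
The constant is large when the classes are close, so long recordings may be needed before this approximation is accurate. For $\rho_1=1$, Theorem \ref{main}(c) holds with $\zeta=2\rho_2(\rho_2-1-\ln\rho_2)/(\pi_1\alpha)$.

\subsection{Comparison with the SPRT}
Let $\rho_1<1$, fix $\Lam_n$, and let $\lam_1=\lam_2=\lam\to0$. The deadlines of our rule and of the SPRT are, respectively,
\[
a_n\sim\alpha\left(\frac{\rho_2\pi_2\Lam_n}{\pi_1\alpha\lam}\right)^{1/(1+\rho_2-\rho_1)}
\qquad\text{and}\qquad
a_n=\alpha\left(\frac{\Lam_n}{A_-}\right)^{1/(\rho_2-\rho_1)} .
\]
So our rule gives up after a silence of length $a$ when $\Lam(t)$ falls to about $\lam\pi_1a/(\pi_2\rho_2)$. Its lower threshold rises during each silence and resets at each event. A constant threshold ignores the fact that a long silence makes the next event expensive. The table lists the resulting decay exponents.
\begin{center}
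\begin{tabular}{c|cccc}
$(\rho_1,\rho_2)$&BB&fixed length&best SPRT&deadline rule\\\hline
$(0.5,\,0.75)$&$0.625$&$0.75$&$1/3$&$1.5$\\
$(0.8,\,0.9)$&$0.85$&$0.9$&$1/3$&$4.5$\\
$(0.5,\,1)$&$0.75$&$1$&$1$&$2$\\
$(0.5,\,2)$&$1.25$&$2$&$3$&$4$
\end{tabular}
\end{center}

\section{Conclusions}\label{con}
We showed that the deadline rule is asymptotically Bayes for classifying any two renewal processes with IET densities. For regularly varying tails with $\rho_1<1$, optimal stopping raises the error exponent from $\rho_2$ to $\rho_2/(1-\rho_1)$, and we found the leading constant. The SPRT misses this exponent. When $\rho_1<\rho_2<1$, no classifier is efficient under both classes.

The results are first-order, and they assume two classes with known densities. Finite-time corrections, estimated densities and more classes remain open.

\section*{Appendix. Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
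Write $g(w)=\min\{w_1,w_2\}$ and $wS(a)=(w_1S_1(a),w_2S_2(a))$, and define $wp(x)$ similarly. Let $V(w)$ be the infimum of the risk for weights $w$, so that $R=V(\pi)$. Both $V$ and $\phi$ are infima of linear functions with nonnegative coefficients. Hence they are concave, nondecreasing and homogeneous of degree one. Both lie between $0$ and $g$. Put $f(y)=\phi(1,y)$.

Define $\cK F(w)=\int_0^\infty F(wp(x))dx$, and define on $(0,\infty)$ the measure
\[
\mu(dy)=\sum_{n\ge0}\PP_1[\Lam_n\in dy],\qquad\text{so that}\qquad y\,\mu(dy)=\sum_{n\ge0}\PP_2[\Lam_n\in dy].
\]
If $F\ge0$ is homogeneous and vanishes on the axes, then
\begin{equation}\label{pot}
\sum_{n\ge0}\cK^nF(w)=\int F(w_1,w_2y)\,\mu(dy).
\end{equation}
In particular, $\Phi=\int\phi(\pi_1,\pi_2y)\mu(dy)\ge g(\pi)\int f\,d\mu$. Finally, let $H(z)=\int\min\{z,y\}\mu(dy)$.

{\it Lemma A:}
\begin{enumerate}
\item[(a)] $\int y^{1-s}d\mu=1/(1-c_s)$ for $0<s<1$.
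\item[(b)] $\mu[y,2y]\lesssim\min\{1,1/y\}$. Hence $\int_{(0,z]}y\,d\mu\lesssim z$ and $\mu[z,\infty)\lesssim1/z$.
\item[(c)] $H(\eta)\lesssim\sqrt{\eta/z}\,H(z)$ for $0<\eta\le z\le1$.
\item[(d)] For fixed $K$, $\int_{(0,K\eta]}y\,d\mu=o(H(\eta))$ as $\eta\to0$.
\item[(e)] Under A2, $\mu[1/z,1]\sim(\ln z)/D_1$ and $\int_{(0,z]}y\,d\mu\sim(\ln z)/D_2$ as $z\to\infty$.
\end{enumerate}

{\it Proof.} (a) is a geometric series.

(b) Condition on the first visit of $\Lam_n$ to $[y,2y]$. Another visit $j$ steps later has probability at most $\PP_1[\Lam_j\ge\frac12]\le\sqrt2c_{12}^j$ under class 1, and at most $\PP_2[\Lam_j\le2]\le\sqrt2c_{12}^j$ under class 2. Sum over $j$, and then over dyadic intervals.

(c) We have $H(z)/z\ge\mu\{1\}\ge1$. So by (b),
\[
\frac{H(\eta)}\eta\le\frac1\eta\int_{(0,\eta)}y\,d\mu+\mu[\eta,z)+\frac{H(z)}z\lesssim\Big(1+\ln\frac z\eta\Big)\frac{H(z)}z\lesssim\sqrt{\frac z\eta}\,\frac{H(z)}z .
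\]

(d) If $\mu(0,1]=\infty$, then $H(\eta)/\eta\ge\mu[\eta,1]\to\infty$, while the integral is $O(\eta)$. Otherwise the integral is at most $K\eta\,\mu(0,K\eta]=o(\eta)$, while $H(\eta)\ge\eta$.

(e) For a random walk whose steps have finite mean $D>0$, the expected number of visits to $[0,x]$ is asymptotic to $x/D$ \cite[Section XI.9]{Fel}. Apply this to $-\ln\Lam_n$ under class 1 and to $\ln\Lam_n$ under class 2.\done

\subsection*{Proof of Theorem \ref{univ}}
There are three steps. Limits are taken as $\max\{\lam_1,\lam_2\}\to0$.

{\bf Step 1: Upper bound.}
Run the deadline rule from weights $w$, and force it to stop at the $N$th event. The forced stop costs at most $\cK^Ng(w)\le c_{12}^N\sqrt{w_1w_2}$. Letting $N\to\infty$ in (\ref{risk}) gives $V(w)\le\int\phi(w_1,w_2y)\mu(dy)$. So $R\le\Phi$.

Now start from $w=(1,\eta)$, and also stop and report class 1 at the first $n$ with $\Lam_n<\eps/2$. Under class 2 this happens with probability at most $\eps/2$. So for $0<\eps<1$,
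\begin{equation}\label{kill}
V(1,\eta)\le\frac{\eps\eta}2+\int_{[\eps/2,\infty)}f(\eta y)\,\mu(dy).
\end{equation}

{\bf Step 2: The weights at which recording is of little use.}
Fix $0<\eps<1$. Let $\eta_1$ be the largest $y\in[0,1]$ with $V(1,y)\ge\eps y$. Define $\eta_2$ in the same way from $V(y,1)$. Then for all weights $v$,
\begin{equation}\label{use}
V(v)\le\eps g(v)+v_21\{v_2\le\eta_1v_1\}+v_11\{v_1\le\eta_2v_2\}.
\end{equation}
Taking $a$ large and fixed shows that $\phi\to0$ pointwise. Since $\phi(w)\le\sqrt{w_1w_2}$, Step 1 and dominated convergence give $V\to0$ pointwise. Since $V(1,y)/y$ is nonincreasing, $\eta_1\to0$. Similarly $\eta_2\to0$.

{\it Lemma B:} There is a constant $K_\eps$ such that $H(\eta_1)\le K_\eps\Phi$ for all small costs.

{\it Proof.} Assume $\eta=\eta_1>0$. By Lemma A(b), the range $y>1/\eta$ contributes to the integral in (\ref{kill}) at most a constant times $\eta\sum_{j\ge0}2^{-j}f(2^{j+1})$. This is $o(\eta)$, because $f\le1$ and $f\to0$ pointwise. As $V(1,\eta)\ge\eps\eta$, we get for small costs
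\[
\int_{[\eps/2,1/\eta]}f(\eta y)\,\mu(dy)\ge\eps\eta/4 .
\]
Let $M$ be the maximum of $f(x)/\sqrt x$ on $[\eta,1]$, attained at $x=z$. Since $f$ is nondecreasing, $f(\eta y)\le M\sqrt{2\eta y/\eps}$ on the range of integration. Lemma A(a) now gives $M\gtrsim\sqrt\eta$, with a constant depending on $\eps$. By concavity and monotonicity, $f(y)\ge f(z)\min\{1,y/z\}$ for all $y$. So by Lemma A(c),
\[
\Phi\gtrsim\int f\,d\mu\ge Mz^{-1/2}H(z)\gtrsim\sqrt{\eta/z}\,H(z)\gtrsim H(\eta).
\]
\done

{\bf Step 3: Lower bound.}
Take a classifier with first deadline $a$. Given $X_1=x\le a$, what remains of it is a classifier for weights $wp(x)$. So its risk is at least $\ell(w,a)+\int_0^aV(wp(x))dx$. Since $V$ is an infimum of linear functions, $\int_a^\infty V(wp(x))dx\le V(wS(a))$. Therefore
\begin{equation}\label{dp}
V(w)\ge\cK V(w)+\inf_a\,[\ell(w,a)-V(wS(a))].
\end{equation}

Fix $\delta>0$. If $S_1S_2>0$ everywhere, choose $a_*$ with $\max_kS_k(a_*)\le\delta$. Otherwise let $\bar a$ be the first zero of $S_1S_2$, and put $a_*=(1-\eps)\bar a$. In both cases $S_1(a_*),S_2(a_*)>0$. Define
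\[
h_1(w)=\delta\min\{\eta_1w_1,w_2\}+w_21\{S_2(a_*)w_2\le\eta_1w_1\},
\]
and define $h_2$ by exchanging the classes. We claim that for every $a$,
\begin{equation}\label{claim}
\ell(w,a)-V(wS(a))\ge(1-\eps)\phi(w)-h_1(w)-h_2(w).
\end{equation}
Apply (\ref{use}) with $v=wS(a)$, and note that $\ell(w,a)-\eps g(v)\ge(1-\eps)\phi(w)$. If $a<a_*$, then $v_21\{v_2\le\eta_1v_1\}$ is at most the second term of $h_1(w)$. If $a\ge a_*$ and $S_1S_2>0$ everywhere, it is at most $\min\{\eta_1v_1,v_2\}$, and so at most the first term. The same holds for $h_2$. In the remaining case, $V\le g$ and the concavity of $m_k$ show that the left side of (\ref{claim}) is at least $\sum_k\lam_kw_km_k(a_*)\ge(1-\eps)\ell(w,\bar a)$. This proves (\ref{claim}).

Insert (\ref{claim}) in (\ref{dp}), iterate, and drop the nonnegative remainder $\cK^NV$. We get
\[
R\ge(1-\eps)\Phi-\sum_{n\ge0}\cK^n(h_1+h_2)(\pi).
\]
With $K=\pi_1/(\pi_2S_2(a_*))$, equation (\ref{pot}) and Lemmas A(d) and B give
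\[
\sum_{n\ge0}\cK^nh_1(\pi)\le\delta H(\eta_1)+\int_{(0,K\eta_1]}y\,d\mu\le(\delta+o(1))K_\eps\Phi .
\]
Exchanging the classes gives such a bound for $h_2$. The constant $K_\eps$ does not depend on $\delta$. Let the costs, then $\delta$, and then $\eps$ tend to $0$.\done

\subsection*{Proof of Theorem \ref{main}}
For $\rho_k<1$, let $b_k(\lam)$ solve $\lam m_k(b)=S_2(b)$, and let $r_k(\lam)$ be the common value of the two sides. By Lemma 1, $r_k$ is regularly varying at $0$ with index $\theta_k$. Put $\chi_k=\theta_k^{\theta_k}(1-\theta_k)^{1-\theta_k}$. The weighted arithmetic-geometric mean inequality gives, for $u,v>0$,
\begin{equation}\label{amgm}
\min_{s>0}\,[us^{1-\rho_k}+vs^{-\rho_2}]=u^{\theta_k}v^{1-\theta_k}/\chi_k .
\end{equation}
In this proof $\lam_1=\lam_2=\lam\to0$. We treat (a) as the case $\kappa=0$ of (b), with $\pi_1/0=\infty$. By Lemma A(a), (\ref{J}) then reads $J=\pi_1^\theta\pi_2^{1-\theta}/(1-c_\theta)$.

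{\bf Step 1: The Bayes risk for $\rho_1<1$.}

{\it Result 1:} $R(\lam,\lam)\sim Jr_1(\lam)/\chi_1$.

{\it Proof.} Write $b=b_1(\lam)$ and $r=r_1(\lam)$. Since $m_1\to\infty$, we have $m_2/m_1\to\kappa$. So for $w_1,w_2,s>0$,
\[
\ell(w,sb)/r\to(w_1+\kappa w_2)s^{1-\rho_1}+\min\{w_1/\kappa,w_2\}s^{-\rho_2}.
\]
The time part and the error part of $\ell$ converge separately. Each is monotone in $s$, and their limits diverge as $s\to\infty$ and $s\to0$, respectively. So the convergence is locally uniform and the minimizers stay in a compact subset of $(0,\infty)$. By (\ref{amgm}),
\[
\phi(w)/r\to(w_1+\kappa w_2)^\theta\min\{w_1/\kappa,w_2\}^{1-\theta}/\chi_1 .
\]
By Theorem \ref{univ}, it remains to justify integrating this limit against $\mu$. Since $\phi(\pi_1,\pi_2y)\le f(y)$, Lemma A(a) shows that it is enough to find $0<\delta'<1$ such that
\begin{equation}\label{dom}
f(y)/r\lesssim y^{\delta'}+y^{1-\delta'}\qquad\text{uniformly in $y>0$ and small $\lam$.}
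\end{equation}

Note that $m_2\lesssim m_1$ on $(0,\infty)$. With $\beta=(1-\rho_1)/2$, Lemma 1(a) and the concavity of $m_k$ give
\begin{align*}
m_k(sb)&\lesssim s^\beta m_1(b),&S_k(sb)&\lesssim s^{-2\rho_2}S_k(b)&&(s\le1),\\
m_k(sb)&\le s\,m_k(b),&S_2(sb)&\lesssim s^{-\rho_2/2}S_2(b)&&(s\ge1).
\end{align*}
When $sb$ is too small for Lemma 1(a), the first line follows from $m_k(x)\le x$ and $S_k\le1$. Let $q=1+m_1(b)/m_2(b)$, so that $\lam m_2(b)\lesssim r/q$. Also $S_1(b)\lesssim q^Kr$ for some fixed $K\ge1$. Indeed, by Lemma 1(c), $q$ grows as a positive power of $b$ if $\rho_1<\rho_2$, and $m_1/m_2\sim S_1/S_2$ if $\rho_1=\rho_2$.

We now use $f(y)\le\ell((1,y),sb)$ with three choices of $s$. For a small fixed $\delta>0$,
\begin{align*}
y\le1,\quad s&=y^{1/(4\rho_2)}:&f(y)/r&\lesssim s^\beta+ys^{-2\rho_2}\lesssim y^\delta;\\
y\ge1,\quad s&=\min\{y,q\}^{1/2}:&f(y)/r&\lesssim s+ys/q+ys^{-\rho_2/2}\lesssim y^{1-\delta}+yq^{-\delta};\\
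y\ge1,\quad s&=y^{-1/(4\rho_2)}:&f(y)/r&\lesssim ys^\beta+q^Ks^{-2\rho_2}\lesssim q^Ky^{1-\delta}.
\end{align*}
For $y\ge1$, use the second bound if $q\ge y^{\delta/(2K)}$ and the third otherwise. This proves (\ref{dom}).\done

{\bf Step 2: From risk to error.}

{\it Lemma C:} Let $F$ be concave on $(0,\infty)$ with $F(\lam)\sim j(\lam)r_k(\lam)/\chi_k$ at $0$, where $j$ is slowly varying at $0$. If $\lam\to0$ and $t\sim j(\lam)m_k(b_k(\lam))$, then
\[
\sup_{x>0}\,[F(x)-xt]\sim j(\lam)S_2(b_k(\lam)).
\]

{\it Proof.} The concave functions $u\mapsto[F(u\lam)-u\lam t]/(j(\lam)r_k(\lam))$ converge pointwise to $u^{\theta_k}/\chi_k-u$. The limit has the strict maximum $1$ at $u=\gamma_k$. So the suprema converge to $1$.\done

Apply Lemma C with $F(\lam)=R(\lam,\lam)$, $j=J$ and $b_1(\lam)=m_1^{-1}(t/J)$. By (\ref{dual}), $P_s(t)\sim JS_2(m_1^{-1}(t/J))$. Since $S_2\circ m_1^{-1}$ has index $-\gamma_1$, parts (a) and (b) follow.

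The deadline rule with cost $\lam$ satisfies $e+u\lam E\tau\ge F(u\lam)\sim u^\theta F(\lam)$ for each $u>0$. By Theorem \ref{univ}, there is asymptotic equality at $u=1$. So every limit point of $(e,\lam E\tau)/F(\lam)$ gives the tangent to $u^\theta$ at $1$, and equals $(1-\theta,\theta)$. Hence $e\ge P_s(E\tau)\ge F(\lam)-\lam E\tau\sim e$.

{\bf Step 3: $\rho_1=1$.}
Let $l=\ln(1/\lam)$. Here $m_k(a)=(d_k+o(1))\ln a$. Split
\[
\Phi=\int_{(0,1]}\phi(\pi_1,\pi_2y)\,\mu(dy)+\int_{(1,\infty)}\phi(\pi_1/y,\pi_2)\,y\,\mu(dy).
\]
By $\phi\le g$ and Lemma A(b), the ranges $y<\lam$ and $y>1/\lam$ contribute $O(\lam)$. Taking $a=\lam^{-2}$ shows that $\phi\lesssim\lam l$ on $[0,1]^2$.

Fix $0<u<1$ and $v>0$, and take $w=(\pi_1,\pi_2\lam^u)$ and $a=\lam^{-v}$. The time part of $\ell(w,a)$ is $(\pi_1d_1v+o(1))\lam l$. The error part is $\lam^{u+v\rho_2+o(1)}$. It is negligible if $v>(1-u)/\rho_2$, and much larger than $\lam l$ if $v<(1-u)/\rho_2$. Both parts are monotone in $a$, so
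\[
\phi(\pi_1,\pi_2\lam^u)/(\lam l)\to\pi_1d_1(1-u)/\rho_2 .
\]
Likewise $\phi(\pi_1\lam^u,\pi_2)/(\lam l)\to\pi_2d_2(1-u)/\rho_2$. If $d_2>0$, then $\rho_2=1$ and this holds by symmetry. If $d_2=0$, take $a=\lam^{-2}$.

These ratios are bounded and monotone in $u$. By Lemma A(e), the two measures divided by $l$ converge, in the variable $u$, to $du/D_1$ and $du/D_2$. So Theorem \ref{univ} gives $R(\lam,\lam)\sim\lam l^2/\zeta$.

For large $t$, taking $l=(1+\eps)\sqrt{\zeta t}$ in (\ref{dual}) gives $P_s(t)\ge\exp(-(1+\eps)\sqrt{\zeta t})$. Conversely, $\lam_0=\exp(-(1-\eps)\sqrt{\zeta t})$ has $R(\lam_0,\lam_0)\le\lam_0t$. Since $R(\lam,\lam)/\lam$ is nonincreasing, only $\lam\le\lam_0$ matters in (\ref{dual}). So $P_s(t)\le\lam_0t$, which proves (c).\done

\subsection*{Proof of Theorem \ref{sprt}}
Write $\Delta=\rho_2-\rho_1$.

{\it Lemma D:} Fix $0<\eps<1$. Any SPRT, truncated or not, whose error $e$ is small enough has $A_-\le e^{1-\eps}$ and $1/A_+\le e^{1-\eps}$.

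{\it Proof.} Under class 1, $n^{-1}\ln\Lam_n\to-D_1$. Hence $\xi=\min\{1,\inf_n\Lam_{n+1}/\Lam_n^{1+\eps}\}$ is almost surely positive. The ratio $\Lam(t)$ can overshoot $A_-$ only at an event time $T_{n+1}$, and then $\Lam_n>A_-$. So $\Lam(\tau)\ge\xi A_-^{1+\eps}$, and
\[
e/\pi_2\ge\PP_2[\hat C=1]=E_1[\Lam(\tau);\hat C=1]\ge A_-^{1+\eps}E_1[\xi;\hat C=1].
\]
For small $e$ we have $\PP_1[\hat C=1]\ge\frac12$, so the last expectation is bounded below uniformly over the tests. As $1/(1+\eps)>1-\eps$, the bound on $A_-$ follows. The bound on $A_+$ is symmetric.\done

{\bf Step 1: No truncation.}
Let $W(\eta)$ be the mean recording time of the SPRT with thresholds $\eta$ and $1/\eta$. This test has error at most $\eta$. By Lemma D, any SPRT with small error $e$ has $E\tau\ge W(e^{1-\eps})$. So (a) follows from the next result.

{\it Result 2:} As $\eta\to0$, $\ln W(\eta)/\ln(1/\eta)\to1/\gamma_w\in(0,\infty]$.

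{\it Proof.} If $\Delta=0$, then $S_2/S_1$ is slowly varying. So the first deadline $a_0$ eventually exceeds every power of $1/\eta$, and so does $W(\eta)\ge\pi_1m_1(a_0)$.

Let $\Delta>0$ and $\nu=(1-\rho_1)/\Delta$. Then $1/\gamma_w=\max\{\nu,2\nu-1\}$. Put $\sigma(z)=\inf\{a:S_1(a)/S_2(a)\ge z\}=z^{1/\Delta+o(1)}$. By Lemma 1(c),
\[
m_1(\sigma(z))=z^{\nu+o(1)},\qquad m_2(\sigma(z))=z^{(\nu-1)_++o(1)}.
\]
If the test is running at $T_n$, then $a_n\le\sigma(\Lam_n/\eta)$. Equality holds when $\eta\Lam_n$ is small, because $S_2/S_1$ is bounded. Hence
\[
W(\eta)\le\int_{(\eta,1/\eta)}\big[m_1(\sigma(y/\eta))+y\,m_2(\sigma(y/\eta))\big]\mu(dy).
\]
Split the range into $O(\ln(1/\eta))$ dyadic intervals and use Lemma A(b). Up to factors $\eta^{o(1)}$, the first term contributes at most $\max\{\eta^{-\nu},\eta^{1-2\nu}\}$. The second contributes at most $\eta^{-2(\nu-1)_+}$, which is smaller. This is the upper bound.

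The first deadline gives $W(\eta)\ge\pi_1m_1(\sigma(1/\eta))=\eta^{-\nu+o(1)}$. For the other lower bound, take $n=\lfloor(1-\eps)\ln(1/\eta)/D_2\rfloor$. Let $\mathcal A$ be the event that the test is running at $T_n$ and $\eta^{-1+2\eps}\le\Lam_n\le\eta^{-1+\eps/2}$. Under class 2, almost surely, $\max_{i\le n}|\ln\Lam_i-iD_2|=o(n)$. During $[T_{i-1},T_i)$, $\ln\Lam(t)$ moves by $O(\ln(2+X_i))$. The maximum of this over $i\le n$ is also $o(n)$, since $E_2\ln(2+X_1)<\infty$. So $\PP_2[\mathcal A]\to1$, and $\PP_1[\mathcal A]\ge\eta\,\PP_2[\mathcal A]$. Therefore
\[
W(\eta)\gtrsim\eta\,m_1(\sigma(\eta^{-2+2\eps}))=\eta^{1-(2-2\eps)\nu+o(1)}.
\]
Now let $\eps\to0$.\done

{\bf Step 2: Truncation at $T$.}
The empty record gives $e\ge g(\pi S(T))\ge S_2(T)/K$ for a constant $K$. So $T\ge a_e$, where $a_e=\inf\{a:S_2(a)\le Ke\}$ and $\ln a_e\sim\rho_2^{-1}\ln(1/e)$. Next,
\[
\sup_{a\le a_e}|\ln(S_2(a)/S_1(a))|=(\Delta/\rho_2+o(1))\ln(1/e),
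\]
and $\Delta/\rho_2<1$. Apply Lemma D with $\eps<1-\Delta/\rho_2$. For each fixed $n$, with $\PP_1$-probability tending to one, the test reaches $T_n\le a_e/2$ and then has $a_n\ge a_e/2$. Summing over $n<N$ gives $E_1\tau\ge(N-o(1))m_1(a_e)/2$ for every $N$. On the other hand, Theorem \ref{main} gives $P_s^{-1}(e)\lesssim m_1(a_e)$. This proves (b).\done

\subsection*{Proof of Theorem \ref{race}}
{\bf Step 1: Cost under class 1 only.}
Here $\kappa=0$. Replacing the costs $(\lam,\lam)$ by $(\lam,0)$ preserves both the pointwise limit in Result 1 and the bound (\ref{dom}). So $R(\lam,0)\sim R(\lam,\lam)$, and Lemma C gives $Q_1(t)\sim P_s(\pi_1t)$.

{\bf Step 2: Cost under class 2 only.}
For costs $(0,\lam)$ we have $\phi(\pi_1,\pi_2y)=\pi_2y\min\{r',r''(y)\}$, where
\[
r'=\min_a\,[\lam m_2(a)+S_2(a)],\qquad r''(y)=\min_a\Big[\lam m_2(a)+\frac{\pi_1S_1(a)}{\pi_2y}\Big].
\]
As in Result 1, $r'\sim r_2(\lam)/\chi_2=\lam^{\rho_2+o(1)}$. For $y=\lam^{-u}$ and $a=\lam^{-v}$, the two terms in $r''$ are $\lam^{1-v(1-\rho_2)+o(1)}$ and $\lam^{u+v\rho_1+o(1)}$. If $u>\Delta$, some $v<1$ makes both $o(r')$. If $u<\Delta$, some $v>1$ makes both much larger than $r'$. One term increases in $a$ and the other decreases, so in that case $r''(y)>r'$ for small $\lam$.

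The function $r''$ is nonincreasing, and the range $y>1/\lam$ contributes $O(\lam)$ to $\Phi$. So Lemma A(e) and Theorem \ref{univ} give
\begin{equation}\label{R2}
R(0,\lam)\sim j(\lam)\,r',\qquad j(\lam)=\pi_2\Delta\ln(1/\lam)/D_2 .
\end{equation}
Choose $\lam$ with $b_2(\lam)=m_2^{-1}(t/n_t)$. Then $\ln(1/\lam)\sim(\ln t)/(1-\rho_2)$, so $j(\lam)\sim\pi_2n_t$. Lemma C, with $\pi_2t$ in place of $t$, gives the formula for $Q_2$.

{\bf Step 3: Both costs.}
The function $\phi$ is nondecreasing in each cost. In $\Phi(\lam_1,\lam_2)=\int\phi(\pi_1,\pi_2y)\mu(dy)$, replace the costs by $(\lam_1,0)$ on $y\le Y$ and by $(0,\lam_2)$ on $y>Y$. By Step 1 and (\ref{dom}), the first part is at least $(1-\eps)\Phi(\lam_1,0)$ for a large fixed $Y$ and all small $\lam_1$. The second part is $\Phi(0,\lam_2)-O(r')$, which is $(1-o(1))\Phi(0,\lam_2)$ by (\ref{R2}). So by Theorem \ref{univ}, for all small costs,
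\[
R(\lam_1,\lam_2)\ge(1-2\eps)[R(\lam_1,0)+R(0,\lam_2)].
\]
Insert this in $Q(t_1,t_2)\ge R(\lam_1,\lam_2)-\sum_k\lam_k\pi_kt_k$ and maximize over each $\lam_k$. Since $R\le1$, only $\lam_k\le1/(\pi_kt_k)$ matters. So for large $t_1,t_2$,
\[
Q(t_1,t_2)\ge(1-2\eps)\sum_kQ_k\big(t_k/(1-2\eps)\big).
\]
Regular variation of $Q_k$ now gives the asymptotic lower bound.

For the upper bound, run one classifier with $E_1\tau\le t_1$ and one with $E_2\tau\le t_2$ on the same record. Accept the label of whichever stops first. Both constraints are met, and the error is at most the sum of the two errors.\done

\subsection*{The Benchmark (\ref{fixed})}
The empty record gives $P_e(T)\ge g(\pi S(T))=T^{-\rho_2+o(1)}$. For the converse, use $\min\{u,v\}\le u^sv^{1-s}$ and put $G=S_1^sS_2^{1-s}$. H\"older's inequality gives $\int_x^\infty p_1^sp_2^{1-s}\le G(x)$. In a record with $n$ events, an IET or the final silence has length at least $T/(n+1)$. So by Lemma 1(a),
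\[
P_e(T)\le G(T)+\sum_{n\ge1}(nc_s^{n-1}+c_s^n)\,G\big(T/(n+1)\big)\lesssim G(T).
\]
Letting $s\downarrow0$ gives (\ref{fixed}).\done

\begin{thebibliography}{99}
\bibitem{Bar} A.-L. Barab\'asi, ``The origin of bursts and heavy tails in human dynamics,'' \emph{Nature}, vol.~435, pp.~207--211, 2005.
\bibitem{RS21} X. Rong and V. Solo, ``On the error rate for classifying point processes,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021.
\bibitem{Paw} M. Pawlak, M. Pabian and D. Rzepka, ``Bayes risk consistency of nonparametric classification rules for spike trains data,'' arXiv:2308.04796, 2023.
\bibitem{RS24a} X. Rong and V. Solo, ``Asymptotic error rates for point process classification,'' preprint, 2024.
\bibitem{RS24} X. Rong and V. Solo, ``Asymptotic classification error for heavy-tailed renewal processes,'' arXiv:2408.10502, 2024.
\bibitem{Wald} A. Wald, \emph{Sequential Analysis}. Wiley, 1947.
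\bibitem{WW} A. Wald and J. Wolfowitz, ``Optimum character of the sequential probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~19, pp.~326--339, 1948.
\bibitem{PS} G. Peskir and A. N. Shiryaev, ``Sequential testing problems for Poisson processes,'' \emph{Ann. Statist.}, vol.~28, pp.~837--859, 2000.
\bibitem{DS} S. Dayanik and S. O. Sezer, ``Sequential testing of simple hypotheses about compound Poisson processes,'' \emph{Stochastic Process. Appl.}, vol.~116, pp.~1892--1919, 2006.
\bibitem{Irle} A. Irle, ``Extended optimality of sequential probability ratio tests,'' \emph{Ann. Statist.}, vol.~12, pp.~380--386, 1984.
\bibitem{Lai} T. L. Lai, ``Asymptotic optimality of invariant sequential probability ratio tests,'' \emph{Ann. Statist.}, vol.~9, pp.~318--333, 1981.
\bibitem{Tar} A. G. Tartakovsky, ``Nearly optimum properties of certain multi-decision sequential rules for general non-i.i.d. stochastic models,'' arXiv:2405.00928, 2024.
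\bibitem{VCG} G. Vershinin, A. Cohen and O. Gurewitz, ``On cost-aware designs for sequential hypothesis testing,'' arXiv:2512.19067, 2025.
\bibitem{Che} H. Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol.~30, pp.~755--770, 1959.
\bibitem{Gug} U. S. Gugerli, ``Optimal stopping of a piecewise-deterministic Markov process,'' \emph{Stochastics}, vol.~19, pp.~221--236, 1986.
\bibitem{Bre} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\end{thebibliography}
\end{document}
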